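\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uX}{\underline{X}}
\newcommand{\one}{\mathbb{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the optimal rule in the single disorder problem\\ with unspecified distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov sequence changes its transition density at one random moment. The densities before and after the change are drawn from known finite families with common support. Given the pair, the law of the change moment is geometric apart from its first atom. Sarnowski and Szajowski found the rule which maximizes the probability of stopping within a given distance of the change. We give a short, self-contained proof of their theorem, with one time index in its statement corrected. The proof needs neither filtering equations nor general theorems on optimal stopping.

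\medskip\noindent
\textbf{Keywords.} Disorder problem, probability maximizing approach, optimal stopping, homogeneous function.
\end{abstract}

\section{Introduction}

Bayesian detection of a disorder goes back to Shiryaev~\cite{shi61}. Bojdecki~\cite{boj79} proposed to judge a rule by the probability that it stops close to the disorder moment. This criterion was developed by Bojdecki and Hosza~\cite{bh84} and Yoshida~\cite{yos83}. Markov sequences with known transition densities were treated by Sarnowski and Szajowski~\cite{ss11} and by Ochman-Gozdek et al.~\cite{oss17}. Recently, Tajer and Heydari~\cite{th26} studied a window criterion for independent observations under a false alarm constraint, and Muravlev et al.~\cite{msz26} studied one for fractional Brownian motion. Both papers pass to the measure under which no change occurs.

In applications such as quality control (Shewhart~\cite{she31}) or the monitoring of network traffic (Dube and Mazumdar~\cite{dm01}), the two regimes may be only partly known. Sarnowski and Szajowski~\cite[Theorem~1]{ss09} gave the optimal rule when each regime belongs to a finite family. Their proof uses nine lemmata. It takes the existence of an optimal rule from a theorem of~\cite{boj79}, derives recursions for two families of posterior processes, and inverts a multi-step recursion to obtain the payoff. It then establishes a Markov property, applies the stopping theory of~\cite{shi78}, and computes the thresholds by an induction on three formulas. The later proof for known densities in~\cite{oss17} follows the same route.

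This paper gives a direct proof for the full model of~\cite{ss09}. After the first decision, the payoff is linear in the posterior probabilities of the events ``the pair of densities is $(i,j)$ and the change is still ahead''. When any homogeneous function of these probabilities is averaged over the next observation, the Bayes denominator cancels. This one identity replaces the posterior recursions, the Markov property and the separate computation of each threshold. Existence and optimality follow together from a telescoping sum. The only tools are Bayes' formula, Tonelli's theorem and monotone convergence. One time index in the printed statement has to be corrected, since otherwise the rule need not be a stopping time (see Remark~\ref{rem:index}).

The rule, its payoff functions and its threshold recursion are due to~\cite{ss09}, and the ingredients of the proof also have precedents. The telescoping argument is the classical one for the Snell envelope~\cite{sne52,crs71}. Cancellation of the Bayes denominator is familiar from partially observed control (Smallwood and Sondik~\cite{sms73}). For the particular threshold functions it appears in~\cite[Lemma~9]{ss09} and, with known densities, in~\cite[Lemma~III.5]{oss17}, in both cases as a consequence of the posterior recursions. The simplification here consists in proving it first, for all homogeneous functions, and showing that the rest of that apparatus can then be dropped.

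Section~\ref{sec:model} describes the model. Section~\ref{sec:exist} produces an optimal rule in abstract form. The cancellation identity is proved in Section~\ref{sec:constr}, and Section~\ref{sec:sol} uses it to make the rule explicit. The Appendix contains the example which justifies the corrected index.

\section{Description of the model}\label{sec:model}

\subsection{Basic notations}

Let $\bbE\subset\mathbb{R}$ be a Borel set with a $\sigma$-finite measure $\mu$. Let $f^{0,i}_x(y)$, $i\in I_0$, and $f^{1,j}_x(y)$, $j\in I_1$, be two finite families of jointly measurable transition densities with respect to $\mu$. As in~\cite{ss09}, they have common support: for each $x$, they all vanish on the same set of points $y$.

A single letter $a=(i,j)$ will denote an element of $I=I_0\times I_1$. Vectors indexed by $I$ carry a bar, and $\circ$ is their coordinatewise product. The vector $\widehat f^0_x(y)$ has $f^{0,i}_x(y)$ in position $(i,j)$. For $\ux_{k,n}=(x_k,\dots,x_n)$ and $0\le m\le n-k$ put
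\[
L^a_m(\ux_{k,n})=\prod_{r=k+1}^{n-m}f^{0,i}_{x_{r-1}}(x_r)\prod_{r=n-m+1}^{n}f^{1,j}_{x_{r-1}}(x_r).
\]
This is the likelihood of a path whose last $m$ steps come after the change. By the support assumption, $L^a_m$ and $L^a_0$ vanish together. Empty products equal $1$, and we set $0/0=0\cdot\infty=0$ and $\inf\emptyset=\infty$. Relations between random variables hold almost surely.

\subsection{Change point problem}

The pair of regimes $\beta\in I$ and the disorder moment $\theta\in\{1,2,\dots\}$ are not observed. Their joint law is
\begin{equation}\label{eq:prior}
\bP(\beta=a,\ \theta=k)=
\begin{cases}
b_a\pi_a, & k=1,\\
b_a(1-\pi_a)p_a^{k-2}q_a, & k\ge2,
\end{cases}
\end{equation}
where $b_a\ge0$, $\sum_ab_a=1$, $\pi_a\in[0,1]$ and $p_a=1-q_a\in(0,1)$.

The observed sequence starts from an arbitrary fixed state $X_0=x_0$. Given $\beta=a=(i,j)$ and $\theta=k$, the step from $X_{r-1}$ to $X_r$ follows $f^{0,i}$ for $r<k$ and $f^{1,j}$ for $r\ge k$. In other words, $(X_1,\dots,X_n)$ has conditional density $L^a_{(n-k+1)^+}(\ux_{0,n})$. Its unconditional density is
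\begin{equation}\label{eq:S}
S_n(\ux_{0,n})=\sum_{a\in I}\sum_{k\ge1}\bP(\beta=a,\ \theta=k)\,L^a_{(n-k+1)^+}(\ux_{0,n}).
\end{equation}

Let $\mathfrak S^X$ be the class of stopping times of the filtration $\cF_n=\sigma(X_0,\dots,X_n)$. As in~\cite[Section~3]{ss09}, the value $\tau=\infty$ is allowed and earns nothing. For a fixed integer $d\ge0$, the problem is to find $\tau^*\in\mathfrak S^X$ with
\begin{equation}\label{eq:problem}
\bP(|\theta-\tau^*|\le d)=\sup_{\tau\in\mathfrak S^X}\bP(|\theta-\tau|\le d).
\end{equation}

\section{Existence of solution}\label{sec:exist}

For $n\ge d+1$ let $Z_n=\bP(|\theta-n|\le d\mid\cF_n)$, and define
\begin{equation}\label{eq:C}
C_n^{(-1)}=0,\qquad
C_n^{(k)}=\bE\bigl[\max\{Z_{n+1},C_{n+1}^{(k-1)}\}\bigm|\cF_n\bigr],\quad k\ge0.
\end{equation}

\begin{lemma}\label{lem:exist}
The limits $C_n=\lim_kC_n^{(k)}$ exist, and $\tau_0=\inf\{n\ge d+1: Z_n\ge C_n\}$ solves~\eqref{eq:problem}. The maximal probability is $\bE\max\{Z_{d+1},C_{d+1}\}$.
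\end{lemma}

\begin{proof}
Induction on $k$, for all $n$ at once, gives
\[
0\le C_n^{(k-1)}\le C_n^{(k)}\le\bP(\theta>n-d\mid\cF_n).
\]
The last inequality holds because both terms of the maximum in~\eqref{eq:C} are at most $\bP(\theta>n-d\mid\cF_{n+1})$. So the limits exist. Put $U_n=\max\{Z_n,C_n\}$. By monotone convergence,
\begin{equation}\label{eq:U}
C_n=\bE[U_{n+1}\mid\cF_n],\qquad \bE U_{n+1}\le\bP(\theta>n-d)\longrightarrow0\quad(n\to\infty).
\end{equation}

Let $\tau\in\mathfrak S^X$. If $\tau\le d$ and $|\theta-\tau|\le d$, then $1\le\theta\le2d$, so stopping at $d+1$ succeeds as well. Replacing $\tau$ by $\max\{\tau,d+1\}$, we may therefore assume $\tau\ge d+1$. For $n\ge d+1$,
\[
U_n\one_{\{\tau\ge n\}}\ge Z_n\one_{\{\tau=n\}}+C_n\one_{\{\tau>n\}},
\]
with equality when $\tau=\tau_0$. The events $\{\tau=n\}$ and $\{\tau>n\}$ belong to $\cF_n$, so taking expectations yields
\[
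\bE\bigl[U_n\one_{\{\tau\ge n\}}\bigr]-\bE\bigl[U_{n+1}\one_{\{\tau\ge n+1\}}\bigr]\ge\bP(\tau=n,\ |\theta-n|\le d).
\]
Summing over $n\ge d+1$ and using~\eqref{eq:U}, we get $\bE U_{d+1}\ge\bP(|\theta-\tau|\le d)$, with equality when $\tau=\tau_0$.
\end{proof}

\section{Construction of the disorder moment estimator}\label{sec:constr}

\subsection{Posterior processes}

It remains to compute $Z_n$ and $C_n$. The rule of~\cite{ss09} is expressed through
\[
B_n^a=\bP(\beta=a\mid\cF_n),\qquad
\Pi_n^a=\frac{\bP(\beta=a,\ \theta\le n\mid\cF_n)}{B_n^a},\qquad
\eta_n=(\uX_{n-d-1,n},\overline\Pi_n,\overline B_n).
\]
Here $\eta_n$ is defined for $n\ge d+1$ and lies in $\Xi=\bbE^{d+2}\times[0,1]^I\times[0,1]^I$. We shall need only the products $W_n^a=(1-\Pi_n^a)B_n^a$.

For $n\ge1$ we have $S_n(\uX_{0,n})>0$, and Bayes' formula reads
\begin{equation}\label{eq:bayes}
\bP(\beta=a,\ \theta=k\mid\cF_n)=\bP(\beta=a,\ \theta=k)\,\frac{L^a_{(n-k+1)^+}(\uX_{0,n})}{S_n(\uX_{0,n})}.
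\end{equation}
Summation over $k>n$ gives
\begin{equation}\label{eq:W}
W_n^a=\bP(\beta=a,\ \theta>n\mid\cF_n)=\frac{b_a(1-\pi_a)p_a^{n-1}L_0^a(\uX_{0,n})}{S_n(\uX_{0,n})}.
\end{equation}

\subsection{Homogeneous functions}

Call a Borel function $u:\bbE^{d+2}\times[0,\infty)^I\to[0,\infty]$ \emph{homogeneous} if $u(\ux,c\overline w)=c\,u(\ux,\overline w)$ for every $c\ge0$. We regard such a function also as a function of $(\ux,\overline\gamma,\overline\delta)\in\Xi$, through $w_a=(1-\gamma_a)\delta_a$. Thus $u(\eta_n)$ means $u(\uX_{n-d-1,n},\overline W_n)$. Define
\begin{equation}\label{eq:T}
\bT u(\ux_{1,d+2},\overline w)=\int_{\bbE}u\bigl(\ux_{2,d+2},y,\ \overline p\circ\widehat f^0_{x_{d+2}}(y)\circ\overline w\bigr)\,\mu(dy).
\end{equation}
The operator $\bT$ is monotone. The class of homogeneous functions is closed under $\bT$ (measurability follows from Tonelli's theorem), under maxima and under increasing limits.

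\begin{lemma}\label{lem:key}
If $u$ is homogeneous and $n\ge d+1$, then $\bE[u(\eta_{n+1})\mid\cF_n]=\bT u(\eta_n)$.
\end{lemma}

\begin{proof}
Given $\cF_n$, the variable $X_{n+1}$ has density $c(y)=S_{n+1}(\uX_{0,n},y)/S_n(\uX_{0,n})$. Let $\overline W_{n+1}(y)$ be the value given by~\eqref{eq:W} at time $n+1$ when $X_{n+1}=y$. Then
\[
c(y)\,\overline W_{n+1}(y)=\overline p\circ\widehat f^0_{X_n}(y)\circ\overline W_n .
\]
For $c(y)>0$ this is read off from~\eqref{eq:W}. For $c(y)=0$ both sides vanish, since the numerator of $W^a_{n+1}(y)$ is a part of the sum~\eqref{eq:S} for $S_{n+1}$. Moving the factor $c(y)$ inside $u$, we obtain
\[
\bE[u(\eta_{n+1})\mid\cF_n]=\int_{\bbE}c(y)\,u\bigl(\uX_{n-d,n},y,\overline W_{n+1}(y)\bigr)\,\mu(dy)=\bT u(\eta_n).\qedhere
\]
\end{proof}

In particular $\bT u(\eta_n)=\bE[u(\eta_{n+1})\mid\eta_n]$. So, on homogeneous functions, \eqref{eq:T} is the operator which~\cite{ss09} defines by this conditional expectation.

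\section{Solution}\label{sec:sol}

The payoff functions of~\cite{ss09} are
\begin{align*}
h(\ux_{1,d+2},\overline w)&=\sum_a\Biggl(1-p_a^d+q_a\sum_{m=1}^{d+1}\frac{L_m^a(\ux_{1,d+2})}{p_a^m\,L_0^a(\ux_{1,d+2})}\Biggr)w_a,\\
\widetilde h(\overline\gamma,\overline\delta)&=\sum_a\bigl(1-p_a^d(1-\gamma_a)\bigr)\delta_a .
\end{align*}
The function $h$ is nonnegative and linear in $\overline w$, hence homogeneous.

\begin{lemma}\label{lem:payoff}
We have $Z_{d+1}=\widetilde h(\overline\Pi_{d+1},\overline B_{d+1})$, and $Z_n=h(\eta_n)$ for $n\ge d+2$.
\end{lemma}

\begin{proof}
Summing~\eqref{eq:bayes} over $k>n+d$ gives $\bP(\beta=a,\ \theta>n+d\mid\cF_n)=p_a^dW_n^a$. Stopping at $d+1$ fails exactly when $\theta>2d+1$. Hence $Z_{d+1}=1-\sum_ap_a^dW^a_{d+1}$, which is the first claim because $\sum_aB^a_{d+1}=1$.

Let $n\ge d+2$. The event $\{\beta=a,\ n<\theta\le n+d\}$ contributes $(1-p_a^d)W_n^a$ to $Z_n$. The other successful values of $\theta$ are $n-m+1$ with $1\le m\le d+1$. They are all at least $2$, so \eqref{eq:prior}, \eqref{eq:bayes} and~\eqref{eq:W} give
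\[
\bP(\beta=a,\ \theta=n-m+1\mid\cF_n)=\frac{q_a\,L_m^a(\uX_{0,n})}{p_a^m\,L_0^a(\uX_{0,n})}\,W_n^a .
\]
The first $n-d-1$ factors of the two likelihoods cancel, so $\uX_{0,n}$ may be replaced by $\uX_{n-d-1,n}$. Adding the contributions gives $h(\eta_n)$.
\end{proof}

Following~\cite{ss09}, put $\bQ u=\max\{u,\bT u\}$ and $s_k=\bT\bQ^kh$ for $k\ge0$. These functions are homogeneous. Since $\bQ^kh$ increases with $k$, so does $s_k$, and $s^*=\lim_ks_k$ exists. Set $s_{-1}=0$. Then $\bQ^kh=\max\{h,s_0,\dots,s_{k-1}\}=\max\{h,s_{k-1}\}$, and therefore
\begin{equation}\label{eq:s}
s_k=\bT\max\{h,s_{k-1}\},\qquad k\ge0.
\end{equation}
Together with~\eqref{eq:T}, this is the integral recursion for the thresholds obtained in~\cite[Lemma~9]{ss09}.

\begin{theorem}[Sarnowski and Szajowski]\label{thm:main}
In the model of Section~\ref{sec:model}, let $D^\star=\{z\in\Xi: h(z)\ge s^*(z)\}$. For every initial state and every $d\ge0$, problem~\eqref{eq:problem} is solved by
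\begin{equation}\label{eq:rule}
\tau^*=
\begin{cases}
d+1, & \text{if }\ \widetilde h(\overline\Pi_{d+1},\overline B_{d+1})\ge s^*(\eta_{d+1}),\\[2pt]
\inf\{n\ge d+2:\eta_n\in D^\star\}, & \text{if }\ \widetilde h(\overline\Pi_{d+1},\overline B_{d+1})< s^*(\eta_{d+1}).
\end{cases}
\end{equation}
The maximal probability is $\bE\max\{\widetilde h(\overline\Pi_{d+1},\overline B_{d+1}),\,s^*(\eta_{d+1})\}$.
\end{theorem}

\begin{proof}
We claim that $C_n^{(k)}=s_k(\eta_n)$ for all $n\ge d+1$. For $k=-1$ both sides are zero. If the claim holds for $k-1$, then Lemma~\ref{lem:payoff}, Lemma~\ref{lem:key} and~\eqref{eq:s} give in turn
\[
C_n^{(k)}=\bE\bigl[\max\{h,s_{k-1}\}(\eta_{n+1})\bigm|\cF_n\bigr]=\bT\max\{h,s_{k-1}\}(\eta_n)=s_k(\eta_n).
\]
Hence $C_n=s^*(\eta_n)$. By Lemma~\ref{lem:payoff}, $\tau^*$ is then the rule $\tau_0$ of Lemma~\ref{lem:exist}, and both assertions follow.
\end{proof}

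\begin{remark}\label{rem:index}
In the printed formula~(21) of~\cite{ss09}, the two conditions in~\eqref{eq:rule} contain $s^*(\eta_{d+2})$ in place of $s^*(\eta_{d+1})$. This is the only difference between the two rules. Read literally, the printed rule uses $X_{d+2}$ to decide whether to stop at $d+1$, and the Appendix shows that it can fail to be a stopping time. The proof in~\cite{ss09} describes the intended comparison in words: $\widetilde h$ is set against the expected payoff from continuing. That payoff is $C_{d+1}=s^*(\eta_{d+1})$.
\end{remark}

\begin{remark}
Since $h$ and $s^*$ are homogeneous, the denominator in~\eqref{eq:W} can be omitted from the test $\eta_n\in D^\star$. After time $d+1$ the observer thus needs only $n$, the last $d+2$ observations, and the pre-change likelihoods $\prod_{r=1}^nf^{0,i}_{X_{r-1}}(X_r)$, $i\in I_0$.
\end{remark}

\appendix
\section{The decision at instant $d+1$}

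The following example supports Remark~\ref{rem:index} and is not used in the proof of Theorem~\ref{thm:main}. Take $d=0$, a single pair of regimes, $\pi=1/3$ and $p=q=1/2$. Let $\bbE=\{0,1\}$ with counting measure, and let the densities be independent of the previous state, with $f^0(1)=1/3$ and $f^1(1)=2/3$.

Here $h(x_1,x_2,w)=w\,f^1(x_2)/f^0(x_2)\ge w/2$, and~\eqref{eq:T} gives $s_0=w/2$. By~\eqref{eq:s}, $s^*=w/2$. On the event $\{X_1=0\}$, formulas~\eqref{eq:bayes} and~\eqref{eq:W} give
\[
\widetilde h(\Pi_1,B_1)=\Pi_1=\frac15,\qquad
s^*(\eta_2)=\frac{W_2}{2}=\frac{f^0(X_2)}{3f^1(X_2)+2f^0(X_2)}=
\begin{cases}1/8,&X_2=1,\\ 2/7,&X_2=0.\end{cases}
\]
Since $1/8<1/5<2/7$, on $\{X_1=0\}$ the printed rule stops at time $1$ exactly when $X_2=1$. Both values of $X_2$ have positive probability on this event, so that rule is not a stopping time.

\begin{thebibliography}{99}

\bibitem{boj79} T.~Bojdecki, Probability maximizing approach to optimal stopping and its application to a disorder problem, \emph{Stochastics} 3 (1979), 61--71.

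\bibitem{bh84} T.~Bojdecki, J.~Hosza, On a generalized disorder problem, \emph{Stochastic Process. Appl.} 18 (1984), 349--359.

\bibitem{crs71} Y.~S.~Chow, H.~Robbins, D.~Siegmund, \emph{Great Expectations: The Theory of Optimal Stopping}, Houghton Mifflin, Boston, 1971.

\bibitem{dm01} P.~Dube, R.~Mazumdar, A framework for quickest detection of traffic anomalies in networks, Technical report, Purdue University, 2001.

\bibitem{msz26} A.~A.~Muravlev, A.~N.~Shiryaev, M.~V.~Zhitlukhin, Sequential changepoint detection for fractional Brownian motion under an interval criterion, arXiv:2612.19356, 2026.

\bibitem{oss17} A.~Ochman-Gozdek, W.~Sarnowski, K.~Szajowski, Precision of sequential change point detection, \emph{Appl. Math. (Warsaw)} 44 (2017), 267--280. References in the text are to the version arXiv:1401.5613.

\bibitem{ss09} W.~Sarnowski, K.~Szajowski, Unspecified distribution in single disorder problem, arXiv:0903.5341, 2009.

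\bibitem{ss11} W.~Sarnowski, K.~Szajowski, Optimal detection of transition probability change in random sequence, \emph{Stochastics} 83 (2011), 569--581.

\bibitem{she31} W.~A.~Shewhart, \emph{Economic Control of Quality of Manufactured Product}, Van Nostrand, New York, 1931.

\bibitem{shi61} A.~N.~Shiryaev, The detection of spontaneous effects, \emph{Soviet Math. Dokl.} 2 (1961), 740--743.

\bibitem{shi78} A.~N.~Shiryaev, \emph{Optimal Stopping Rules}, Springer, New York, 1978.

\bibitem{sms73} R.~D.~Smallwood, E.~J.~Sondik, The optimal control of partially observable Markov processes over a finite horizon, \emph{Oper. Res.} 21 (1973), 1071--1088.

\bibitem{sne52} J.~L.~Snell, Applications of martingale system theorems, \emph{Trans. Amer. Math. Soc.} 73 (1952), 293--312.

\bibitem{th26} A.~Tajer, J.~Heydari, Probability-maximizing change detection: finite-window optimality, arXiv:2609.02570, 2026.

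\bibitem{yos83} M.~Yoshida, Probability maximizing approach for a quickest detection problem with complicated Markov chain, \emph{J. Inform. Optim. Sci.} 4 (1983), 127--145.

\end{thebibliography}

\end{document}
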